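\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Dynamical typicality and the Euler equations\\ in an anharmonic chain with a weak deterministic drive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a chain of $n$ anharmonic oscillators with nearest-neighbor springs whose stiffness lies between two positive constants and is not constant on any set of positive measure. Newton's equations are supplemented by an arbitrarily weak linear gyroscopic force, with the same coefficient at every site, whose sign is switched according to a fixed normal sequence. The dynamics is deterministic and conserves phase space volume, length, momentum and energy. We prove that initial states drawn from a local equilibrium distribution share the same macroscopic history up to times of order $n$, except with exponentially small probability. This history is given by the nonlinear Euler equations of the undriven chain, and the result holds as long as their solution is continuously differentiable. The independent noise at every site, on which earlier derivations of these equations rely, is not needed. The proof shows that a one-dimensional system has too little room to store the switching sequence, and that anharmonicity then enforces the equilibrium equation of state. The case of exactly vanishing drive remains open.
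\end{abstract}

\section{Introduction}

A macroscopic law of motion makes two assertions. The first is that almost all microscopic states with the same macroscopic appearance have the same macroscopic future. The second is that this future solves a closed equation. The first assertion is known as \emph{dynamical typicality}, a notion developed for quantum systems in Refs.~\cite{BG,RG}.

Nessi and Reimann~\cite{NR} established dynamical typicality for deterministic classical lattice systems with independent initial data. Their concentration bound is governed by the response of a trajectory to a change of one initial coordinate. In their examples the estimate of this response grows exponentially in time, so the bound is informative up to times of order $\log n$ for $n$ sites. They also point to the typical macroscopic dynamics as an object for further study. Sound needs a time of order $n$ to cross the system. It is on this time scale that one would like to know whether typicality survives, and which equation the typical history obeys.

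For an anharmonic chain the expected answer is given by the Euler equations. Yau's relative entropy method~\cite{Yau} reduces their derivation to an ergodic property of the infinite system. Olla, Varadhan and Yau~\cite{OVY} for a gas, and Braxmeier-Even and Olla~\cite{BEO} for the chain, obtained this property by adding random collisions, performed independently throughout the system; see also Ref.~\cite{FFL}. Such a noise supplies fresh randomness at a rate proportional to $n$. Without noise, hydrodynamic limits are known for integrable and linear systems, such as hard rods~\cite{BDS} and disordered harmonic chains~\cite{BHO}. Canestrari, Liverani and Olla~\cite{CLO} derived the heat equation for a harmonic chain subject to a deterministic chaotic force of magnetic type. Thermalization without conservation laws has been proved for algebraic Floquet chains~\cite{Kap}.

In this paper we replace the noise by a single prescribed function of time. It multiplies a linear gyroscopic force, takes two values $\pm b$ with $b>0$ arbitrarily small, and follows a normal sequence, for instance the digits of Champernowne's number. Only the initial state is random. For the class of springs described in the abstract, local equilibrium initial data, and times before the Euler solution loses regularity, we prove that macroscopic observables follow the Euler prediction. The probability of a deviation $\epsilon$ is at most $e^{-c\epsilon^2n}$ for large $n$. The drive cannot thermalize the chain by itself: in a harmonic chain it leaves the energy at every wave number unchanged. We know of no earlier derivation of the Euler equations for an anharmonic chain with a perturbation of this kind.

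The derivation has two new steps. First, we show that every local state which arises at late times is stationary for each of the two values of the drive separately. Otherwise a segment of length $\ell$ would hold an amount of information of order $\ell$ about the switching sequence, whereas translation invariance allows only $o(\ell)$. Measuring the lack of invariance by information goes back to Furstenberg~\cite{Fur}, and the conclusion resembles the invariance principle for cocycles with vanishing Lyapunov exponents~\cite{Led,AV}. Frisch and Tamuz~\cite{FT} used a related comparison of locality with slow entropy growth for subshifts of zero entropy. Second, we show that in an anharmonic chain these two global invariances already fix the equation of state. The remainder is the relative entropy method.

Section~\ref{sec:general} recalls the tools, states the results and gives the proofs. Section~\ref{sec:examples} treats rotors coupled by torsion springs and, for contrast, the harmonic chain. Section~\ref{sec:conclusions} discusses the limitations.

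\section{General results}\label{sec:general}

\subsection{Relative entropy}

The relative entropy of two probability laws is $H(\mu|\psi)=\int\log(d\mu/d\psi)\,d\mu$, or $+\infty$ if the density does not exist. It is convex and weakly lower semicontinuous in $\mu$. We write $\mu(f)=\int f\,d\mu$ and use the entropy inequality
\begin{equation}\label{eq:ent}
\mu(f)\le H(\mu|\psi)+\log\psi(e^f).
\end{equation}
If $\mu$ is concentrated on a set $\mathcal E$, then $H(\mu|\psi)\ge-\log\psi(\mathcal E)$, with equality for $\mu=\psi(\,\cdot\,|\mathcal E)$.

Let $\mu_\Lambda$ denote the marginal on a set of sites $\Lambda$. If $\psi$ is a product law on a ring of $n\ge\ell$ sites, then
\begin{equation}\label{eq:shearer}
\sum_{i=1}^n H\big(\mu_{(i,i+\ell]}\,\big|\,\psi_{(i,i+\ell]}\big)\le\ell\,H(\mu|\psi).
\end{equation}
This is Shearer's inequality. To see it, expand each term by the chain rule in the order $1,\dots,n$. Conditioning on all earlier sites can only increase each contribution, and every site occurs $\ell$ times.

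Let $\gamma$ be a law on $\R^k$ and $\nu$ a translation invariant law on $(\R^k)^\Z$. The entropy per site is
\begin{equation}\label{eq:spec}
h(\nu|\gamma):=\lim_{|\Lambda|\to\infty}\frac{H(\nu_\Lambda|\gamma^{\otimes\Lambda})}{|\Lambda|}
=\sup_\Lambda\frac{H(\nu_\Lambda|\gamma^{\otimes\Lambda})}{|\Lambda|},
\end{equation}
where $\Lambda$ runs over intervals. For any mixture $\nu=\int\nu^\alpha\,\pi(d\alpha)$ of translation invariant laws,
\begin{equation}\label{eq:affine}
h(\nu|\gamma)=\int h(\nu^\alpha|\gamma)\,\pi(d\alpha).
\end{equation}
See Theorems 15.12 and 15.20 of Ref.~\cite{Geo} for these two facts.

Finally, the mutual information $I(Y;Z)$ is the entropy of the joint law of $Y,Z$ relative to the product of its marginals. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
I(Y;Z)\ge\tfrac12\,\mathrm{Cov}\big(f_1(Y),f_2(Z)\big)^2\qquad\text{if }|f_1|,|f_2|\le1 .
\end{equation}

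\subsection{The chain and its typical behavior}

Consider $n\ge3$ sites on a ring. Site $i$ carries $x_i=(r_i,p_i)\in\R^2$, the stretch of a spring and the momentum of a particle of unit mass. The equations of motion are
\begin{equation}\label{eq:motion}
\dot r_i=p_i-p_{i-1},\qquad
\dot p_i=V'(r_{i+1})-V'(r_i)+B(t)\,(p_{i+1}-p_{i-1}).
\end{equation}
We impose one condition on the potential and one on the drive.

\medskip\noindent\textbf{(V)} $V\in C^2(\R)$, $0<\inf V''\le\sup V''<\infty$, and every level set of $V''$ has Lebesgue measure zero.

\medskip\noindent The last requirement holds if $V$ is analytic and not quadratic. Shifting $r$ and $V$ by constants, we take $V(0)=V'(0)=0$.

Let $\A=\{+,-\}\times\{1,\sqrt2\}$. A letter $a\in\A$ consists of a sign $\mathrm{sgn}\,a$ and a duration $|a|$. A sequence of letters is \emph{normal} if every word of length $k$ occurs in it with asymptotic frequency $4^{-k}$.

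\medskip\noindent\textbf{(B)} An amplitude $b\in(0,1]$ and a normal sequence $\omega_1,\omega_2,\dots$ are fixed. With $s_0=0$ and $s_k=s_{k-1}+|\omega_k|$, the drive is $B(t)=b\,\mathrm{sgn}\,\omega_k$ for $s_{k-1}\le t<s_k$.

\medskip
The flow of Eq.~\eqref{eq:motion} preserves Lebesgue measure. Like a magnetic force, the last term does no work. With $e_i=p_i^2/2+V(r_i)$ and $\xi_i=(r_i,p_i,e_i)$ we have
\begin{equation}\label{eq:current}
\dot\xi_i=j_i-j_{i-1},\qquad
j_i=\big(p_i,\;V'(r_{i+1}),\;p_iV'(r_{i+1})\big)+B\,\big(0,\;p_i+p_{i+1},\;p_ip_{i+1}\big).
\end{equation}
In particular the energy $E_n=\sum_ie_i$ is conserved. By (V), $e_i$ is comparable to $|x_i|^2$, and $|\xi_i|+|j_i|\le C(1+e_i+e_{i+1})$.

The one-site Gibbs law with tension $P$, velocity $v$ and temperature $T>0$ is
\begin{equation}
G_\lambda=e^{\lambda\cdot\xi-\Theta(\lambda)}\,dr\,dp,\qquad \lambda=(P,v,-1)/T,
\end{equation}
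where $\Theta$ is fixed by normalization. We reserve $\gamma$ for the case $\lambda=(0,0,-1)$. The mean of $\xi$ is $\nabla\Theta(\lambda)=:(\mathfrak r,v,\mathfrak e)$. Since $\nabla^2\Theta$ is positive definite, this mean determines $\lambda$. The mean current at $B=0$ is $(v,P,Pv)=\nabla\Sigma(\lambda)$, where $\Sigma(\lambda)=-\lambda_1\lambda_2/\lambda_3$. In the variables $\tau=t/n$ and $y=i/n$, the Euler equations of the undriven chain read
\begin{equation}\label{eq:euler}
\partial_\tau\mathfrak r=\partial_yv,\qquad
\partial_\tau v=\partial_yP,\qquad
\partial_\tau\mathfrak e=\partial_y(Pv),
\end{equation}
or equivalently $\nabla^2\Theta(\lambda)\,\partial_\tau\lambda=\nabla^2\Sigma(\lambda)\,\partial_y\lambda$. Our third condition concerns their solution.

\medskip\noindent\textbf{(E)} $\lambda(\tau,y)$ is a $C^1$ solution of Eq.~\eqref{eq:euler} on $[0,\tau_*]\times\R/\Z$, with $\tau_*<\infty$ and $T>0$.

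\medskip
The associated local equilibrium law is $\psi_\tau=\bigotimes_{i=1}^nG_{\lambda(\tau,i/n)}$. We call $g:\R^{2n}\to\R$ a \emph{macroscopic observable} if its Euclidean Lipschitz constant is at most $n^{-1/2}$. Up to normalization, this includes every function whose partial derivatives are $O(1/n)$, as for the observables analyzed in Ref.~\cite{NR}. We also admit the energy profiles $g=n^{-1}\sum_i\varphi_ie_i$ with $|\varphi_i|\le1$.

\begin{theorem}[Dynamical typicality]\label{th:typ}
Assume (V), (B) and (E), and draw $x(0)$ from $\psi_0$. There is $c>0$, depending only on $V$ and the Euler solution, with the following property. For every $\epsilon\in(0,1]$ there is $n_0$ such that, for all $n\ge n_0$ and all macroscopic observables $g$,
\begin{equation}\label{eq:typ}
\mathrm{Prob}\Big(\sup_{0\le\tau\le\tau_*}\big|g(x(n\tau))-\psi_\tau(g)\big|\ge\epsilon\Big)\le e^{-c\epsilon^2n}.
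\end{equation}
\end{theorem}

This will follow from a stability estimate for arbitrary initial laws $\mu$. We write $\mu_t$ for the law at time $t$.

\begin{theorem}[Stability of local equilibrium]\label{th:ent}
Assume (V), (B) and (E). There are $C_*<\infty$, depending only on $V$ and the Euler solution, and a sequence $\delta_n\to0$, which may also depend on the drive, such that for every $\mu$ and every $\tau\in[0,\tau_*]$,
\begin{equation}\label{eq:stab}
H(\mu_{n\tau}|\psi_\tau)\le C_*\,H(\mu|\psi_0)+n\,\delta_n .
\end{equation}
\end{theorem}

The ergodic input is our third result, which does not need (E). We extend ring configurations periodically and regard them as points of the Hilbert space
\[
\X=\Big\{x\in(\R^2)^\Z:\ \|x\|^2=\sum_me^{-|m|}|x_m|^2<\infty\Big\}.
\]
The translation is $(\sigma x)_m=x_{m+1}$.

\begin{theorem}[Equation of state]\label{th:loc}
Assume (V) and (B). Let $\mu^n$ be initial laws with $H(\mu^n|\gamma^{\otimes n})\le Kn$, let $t_n\to\infty$ at any rate, and let $Q\subset[0,\infty)\times[0,1]$ be a rectangle of positive area. Independently of $x(0)\sim\mu^n$, choose a time $t$ and a site $i$ uniformly subject to $(t/t_n,i/n)\in Q$.

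Then the laws of $(\sigma^ix(t),B(t))$ are tight. In every weak limit the two components are independent, and the second is uniform on $\{\pm b\}$. The law $\nu$ of the first satisfies $h(\nu|\gamma)<\infty$ and is a mixture $\int\nu^\lambda\pi(d\lambda)$ of translation invariant laws. Under $\nu^\lambda$ the stretches are independent and distributed as under $G_\lambda$, and
\begin{equation}\label{eq:moments}
\E[p_i\,|\,r]=v,\qquad\E[p_ip_j\,|\,r]=v^2+T\delta_{ij}.
\end{equation}
\end{theorem}

Here $r$ denotes the whole sequence of stretches. Theorem~\ref{th:loc} does not assert that the momenta are Gaussian, and we will not need this. We prove the three theorems in reverse order.

\subsection{The chain cannot store the drive}

For $B=\pm b$, the right-hand side of Eq.~\eqref{eq:motion} is a globally Lipschitz vector field on $\X$. It generates flows $\Phi^\pm_t$, which commute with $\sigma$ and agree with the ring dynamics on periodic configurations. The letter $a$ acts by $F_a=\Phi^{\mathrm{sgn}\,a}_{|a|}$. Fix $L\ge1$ such that all $F_a$ and $F_a^{-1}$ have Lipschitz constant at most $e^L$.

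We call a law $\nu$ on $\X$ \emph{regular} if it is translation invariant and $h(\nu|\gamma)<\infty$. By Eqs.~\eqref{eq:ent} and \eqref{eq:spec}, a regular law has finite second moments and absolutely continuous finite-dimensional marginals.

\begin{lemma}\label{lem:inv}
Let $(X,\eta)$ be a random element of $\X\times\A^\Z$. Suppose that the letters $\eta_j$ are independent and uniform, that the law $\nu$ of $X$ is regular, and that the joint law is invariant under both maps
\begin{equation}\label{eq:maps}
(X,\eta)\mapsto(\sigma X,\eta),\qquad
(X,\eta)\mapsto\big(F_{\eta_1}X,(\eta_{j+1})_{j\in\Z}\big).
\end{equation}
Then $X$ is independent of $\eta_1$, and $\nu$ is invariant under $\Phi^+_t$ and $\Phi^-_t$ for all $t$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil4Lk\rceil$ and $\Lambda=[-\ell,\ell]$. Obtain $X^\Lambda$ from $X$ by setting all coordinates outside $\Lambda$ to zero. We estimate $I_k=I(X^\Lambda;\eta_1,\dots,\eta_k)$ in two ways as $k\to\infty$.

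Let $\nu^w$ be the law of $X$ given $(\eta_1,\dots,\eta_k)=w$. It is translation invariant, by the first invariance in Eq.~\eqref{eq:maps}. Hence Eqs.~\eqref{eq:spec} and \eqref{eq:affine} give
\begin{equation}\label{eq:upper}
I_k=\sum_w4^{-k}H(\nu^w_\Lambda|\gamma^{\otimes\Lambda})-H(\nu_\Lambda|\gamma^{\otimes\Lambda})
\le|\Lambda|\,h(\nu|\gamma)-H(\nu_\Lambda|\gamma^{\otimes\Lambda})=o(k).
\end{equation}

Now fix a letter $a$ and a Lipschitz function $f:\X\to[-1,1]$, and put $q=\mathrm{Cov}(f(X),\mathbf 1_{\eta_1=a})$. For $1\le j\le k$ let
\[
Z_j=f\big(F_{\eta_{j-1}}\cdots F_{\eta_1}X^\Lambda\big).
\]
Since $\E\|X-X^\Lambda\|=O(e^{-\ell/2})$, replacing $X^\Lambda$ by $X$ changes $Z_j$ in $L^1$ by $O(e^{Lk-\ell/2})=O(e^{-Lk})$. The second invariance in Eq.~\eqref{eq:maps} therefore gives $\mathrm{Cov}(Z_j,\mathbf 1_{\eta_j=a})=q+O(e^{-Lk})$, uniformly in $j$. By the chain rule, the independence of the letters and Eq.~\eqref{eq:pinsker},
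\[
I_k=\sum_{j=1}^kI\big(X^\Lambda,\eta_1,\dots,\eta_{j-1};\,\eta_j\big)\ge\frac k2\,\big(q^2-o(1)\big).
\]
Comparison with Eq.~\eqref{eq:upper} yields $q=0$. Thus $X$ is independent of $\eta_1$.

The second map in Eq.~\eqref{eq:maps} is invertible. The same argument, with the maps $F_a^{-1}$ and the letters $\eta_0,\eta_{-1},\dots$, shows that $X$ is independent of $\eta_0$. But $(F_{\eta_1}X,\eta_1)$ has the law of $(X,\eta_0)$. Given $\eta_1=a$, both $X$ and $F_aX$ consequently have law $\nu$. For either sign, the times $t$ for which $\Phi^\pm_t$ preserves $\nu$ form a closed subgroup of $\R$. It contains $1$ and $\sqrt2$, so it is all of $\R$.
\end{proof}

\subsection{Anharmonicity fixes the equation of state}

\begin{lemma}\label{lem:state}
Assume (V). A regular law which is invariant under both flows $\Phi^\pm_t$ is a mixture of laws $\nu^\lambda$ as described in Theorem~\ref{th:loc}.
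\end{lemma}

\begin{proof}
\emph{Step 1: conserved densities.}
By the ergodic theorem, $\bar\xi=\lim_\ell\ell^{-1}\sum_{i=1}^\ell\xi_i$ exists almost surely and in $L^1$. By Eq.~\eqref{eq:current}, the average over $\ell$ sites changes in time $t$ by $\ell^{-1}\int_0^t(j_\ell-j_0)\,ds$, which tends to zero in $L^1$. So $\bar\xi$ is almost surely conserved by both flows. Almost every conditional law given $\bar\xi$ is therefore invariant at rational times, and hence at all times. It is also regular, by Eq.~\eqref{eq:affine}. We may thus assume that $\bar\xi$ is constant, and must show that $\nu$ is of the form $\nu^\lambda$ with $\nabla\Theta(\lambda)=\bar\xi$. Let $v$ be the second component of $\bar\xi$.

\emph{Step 2: a commutator.}
A function is local if it depends on finitely many sites. Call a vector field $Y$ \emph{admissible} if its components are continuous local functions of at most linear growth, and $\nu(Yf)=0$ for all smooth, compactly supported functions $f$ of finitely many sites.

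This identity extends to every local $C^1$ function $f$ of at most quadratic growth with $Yf\in L^1(\nu)$. Indeed, mollification covers compactly supported $C^1$ functions. If $f$ depends on the sites in $\Lambda$, multiply it by a smooth cutoff $\chi_R=\chi(x_\Lambda/R)$ which equals $1$ for $|x_\Lambda|\le R$. For some finite $\Lambda'\supset\Lambda$,
\[
|f\,Y\chi_R|\le C(1+|x_{\Lambda'}|^2)\,\mathbf 1_{|x_\Lambda|\ge R},
\]
and this tends to zero in $L^1$. Applying the extension to $Yf$ and $Y'f$, we see that $[Y,Y']$ is admissible whenever $Y,Y'$ are admissible and their components are $C^1$ with bounded derivatives.

Define commuting matrices by $(Dp)_i=p_i-p_{i-1}$ and $M=D-D^\top$, and write vector fields as pairs $(\dot r,\dot p)$. The flows are generated by $A\pm bS$, where
\[
A=\big(Dp,\,-D^\top V'(r)\big),\qquad S=(0,\,Mp).
\]
Since $b\ne0$, both $A$ and $S$ are admissible. So are
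\[
A_2=[S,[S,A]]=\big(DM^2p,\,-M^2D^\top V'(r)\big)
\qquad\text{and}\qquad
[A_2,A]=(0,\,Np).
\]
Here $N=D^\top(M^2W-WM^2)D$, and $W$ is diagonal with entries $w_m=V''(r_m)$. Let $\mathsf u_m$ be the $m$-th unit vector, $d_m=\mathsf u_m-\mathsf u_{m-1}$ and $\tilde d_m=d_{m+2}+d_{m-2}$. From $M^2\mathsf u_m=\mathsf u_{m+2}-2\mathsf u_m+\mathsf u_{m-2}$ and $D^\top\mathsf u_m=d_m$ we get
\begin{equation}\label{eq:N}
N=\sum_mw_mN_m,\qquad N_m=\tilde d_md_m^\top-d_m\tilde d_m^\top .
\end{equation}
The antisymmetric matrix $N_m$ involves only the indices $m-3,\dots,m+2$.

Put $\Gamma_{ij}=\E[p_ip_j|r]$. The fields $S$ and $[A_2,A]$ do not move $r$. Testing them on $p_ip_j\phi(r)$, for smooth, compactly supported local $\phi$, gives almost surely
\begin{equation}\label{eq:comm}
M\Gamma=\Gamma M,\qquad N\Gamma=\Gamma N .
\end{equation}
Each entry of these products is a finite sum.

\emph{Step 3: $\Gamma$ is constant along diagonals.}
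With $\Delta_{ij}=\Gamma_{i+1,j+1}-\Gamma_{ij}$, the first relation in Eq.~\eqref{eq:comm} says $\Delta_{i,j-1}=-\Delta_{i-1,j}$. Since $\Delta$ is symmetric, $\Delta_{ij}=0$ for odd $i+j$. Also $\Delta_{k+l,k-l}=(-1)^l\Delta_{kk}$. Writing $\theta_k=\Gamma_{kk}$, we obtain
\begin{equation}\label{eq:form}
\Gamma_{k+l,k-l}=\alpha_{2l}+(-1)^l\theta_k,\qquad
\Gamma_{k+l-1,k-l}=\alpha_{2l-1},
\end{equation}
where the $\alpha_m$ do not depend on $k$. As $\Gamma_{ij}\circ\sigma=\Gamma_{i+1,j+1}$, they are translation invariant functions of $r$.

Fix an ergodic component of the law of $r$, so that the $\alpha_m$ are constants. By Eqs.~\eqref{eq:spec} and \eqref{eq:affine}, almost every component has absolutely continuous finite-dimensional marginals. Condition (V) and Fubini's theorem then imply:
\begin{quote}
$(*)$ Almost surely, a finite block of the $w_m$ does not satisfy a given nontrivial linear equation. The coefficients may depend measurably on finitely many stretches outside the block.
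\end{quote}

Fix $k$, and for $l=8,16,24,\dots$ consider the entry $(k+l+2,k-l)$ of $N\Gamma-\Gamma N=0$. By Eqs.~\eqref{eq:N} and \eqref{eq:form} it reads
\[
\vartheta\cdot\mathcal L_l(w)=0,\qquad\vartheta=(1,\theta_{k-1},\dots,\theta_{k+3})\in\R^6 .
\]
Here $\mathcal L_l$ is a nonrandom linear map into $\R^6$, which involves only the $w_m$ with
\[
m\in[k+l,\,k+l+5]\cup[k-l-2,\,k-l+3].
\]
These blocks are disjoint for different $l$. Let $U_l$ be the span of the vectors $\mathcal L_{l'}(w)$ with $l'<l$, and note that $\vartheta\perp U_l$. By $(*)$, almost surely $\mathcal L_l(w)\notin U_l$ whenever the range of $\mathcal L_l$ is not contained in $U_l$. The dimension of $U_l$ can increase at most six times. For all large $l$, therefore, $\vartheta$ is orthogonal to the entire range of $\mathcal L_l$. This means that the coefficient of each $w_m$ in the equation vanishes.

Row $m+2$ of $N_m$ is $d_m^\top$, so the coefficient of $w_{k+l}$ is
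\[
\Gamma_{k+l,k-l}-\Gamma_{k+l-1,k-l}=\alpha_{2l}+\theta_k-\alpha_{2l-1}.
\]
Its vanishing for all large $l$ in our sequence shows that $\theta_k$ does not depend on $k$. Hence $\Gamma_{ij}$ depends only on $i-j$ and is nonrandom on the ergodic component.

\emph{Step 4: the moments of $p$.}
Each entry of $\sum_mw_m(N_m\Gamma-\Gamma N_m)=0$ is now a linear equation with constant coefficients. By $(*)$, $N_m\Gamma=\Gamma N_m$ for every $m$ separately. Apply this to $\tilde d_m$, using $\tilde d_m\cdot d_m=0$ and $|\tilde d_m|^2=4$:
\[
(d_m^\top\Gamma\tilde d_m)\,\tilde d_m-(\tilde d_m^\top\Gamma\tilde d_m)\,d_m=-4\,\Gamma d_m .
\]
The scalar product with $\tilde d_m$ gives $d_m^\top\Gamma\tilde d_m=0$. Thus
\begin{equation}\label{eq:eigen}
\Gamma d_m=Td_m,\qquad T:=\tfrac14\,\tilde d_m^\top\Gamma\tilde d_m\ge0,
\end{equation}
with $T$ independent of $m$. We now return to $\nu$, under which $T$ is an integrable, translation invariant function of $r$.

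By Eq.~\eqref{eq:eigen} and symmetry, $\Gamma_{ij}-T\delta_{ij}$ does not depend on $i,j$. It equals $v^2$, because $\ell^{-1}\sum_{i=1}^\ell p_i\to v$ in $L^2$. Next let $\bar p_i=\E[p_i|r]$. Testing $S$ on $p_i\phi(r)$ gives $\bar p_{i+1}=\bar p_{i-1}$. By Jensen's inequality,
\[
\ell^2(\bar p_0-\bar p_1)^2\le\E\Big[\Big(\sum_{i=1}^{2\ell}(-1)^ip_i\Big)^2\,\Big|\,r\Big]=2\ell T
\]
for all $\ell$. So all $\bar p_i$ coincide, and they equal $v$. This is Eq.~\eqref{eq:moments}, with $T$ possibly still random.

\emph{Step 5: the law of $r$.}
This step follows the idea of Ref.~\cite{FFL}. Test $A$ on $p_j\phi(r)$ and use Eq.~\eqref{eq:eigen}. The result is that $\E[V'(r_j)\phi-T\partial_{r_j}\phi]$ does not depend on $j$. Averaging over $j$ gives
\[
\E\big[(V'(r_0)-P)\phi-T\partial_{r_0}\phi\big]=0,\qquad
P:=\lim_{\ell\to\infty}\frac1\ell\sum_{j=1}^\ell V'(r_j).
\]
Being translation invariant, $T$ and $P$ are almost surely functions of $(r_i)_{i\ge1}$. Take for $\phi$ a function of $r_0$ times a function of the other stretches. It follows that the conditional law $\rho$ of $r_0$, given all other stretches, solves $T\rho'=(P-V')\rho$ in the sense of distributions. On $\{T=0\}$ this forces $V'(r_0)=P$, and likewise $V'(r_1)=P$. Then $r_0=r_1$, which is a null event. So $T>0$ and $\rho\propto e^{(Pr-V(r))/T}$.

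Together with Step 4, this shows that the conditional mean of $\xi_0$ given $(T,P)$ is $\nabla\Theta(\lambda)$, with $\lambda=(P,v,-1)/T$. By translation invariance this conditional mean also equals the constant $\bar\xi$. Since $\nabla\Theta$ is injective, $T$ and $P$ are constants. The stretches are therefore independent with the asserted law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:loc}]
Write $Q=[\tau_1,\tau_2]\times[y_1,y_2]$. The dynamics preserves $\gamma^{\otimes n}$, so $H(\mu^n_t|\gamma^{\otimes n})\le Kn$ at all times. By Eq.~\eqref{eq:ent}, $\E E_n=O(n)$. With $i$ chosen as in the theorem, $\E|(\sigma^ix(t))_m|^2$ is thus bounded uniformly in $m$, $t$ and large $n$. This gives tightness, since the sets $\{\sum_me^{-|m|/2}|x_m|^2\le R\}$ are compact in $\X$.

Choose $k$ uniformly among the indices with $s_k/t_n\in[\tau_1,\tau_2]$. Consider the pair $(\sigma^ix(s_k),(\omega_{k+j})_{j\in\Z})$, with arbitrary letters at nonpositive indices. Every subsequence has a further subsequence along which this pair converges in law, say to $(X,\eta)$. We check the hypotheses of Lemma~\ref{lem:inv}.

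The index $k$ ranges over an interval whose length and right endpoint are both of order $t_n$. Normality therefore makes the $\eta_j$ independent and uniform. The two maps in Eq.~\eqref{eq:maps} are continuous and correspond to $i\mapsto i+1$ and $k\mapsto k+1$, so they preserve the limit law. Finally, convexity, lower semicontinuity and Eq.~\eqref{eq:shearer} give $h(\nu|\gamma)\le K/(y_2-y_1)$ for the law $\nu$ of $X$.

Let $f$ be bounded and continuous. Cutting the time integral at the switching times shows that $\E f(\sigma^ix(t),B(t))$ converges along the subsequence to
\[
\frac1{\E|\eta_1|}\,\E\int_0^{|\eta_1|}f\big(\Phi_s^{\mathrm{sgn}\,\eta_1}X,\;b\,\mathrm{sgn}\,\eta_1\big)\,ds
=\tfrac12\,\nu\big(f(\cdot,b)\big)+\tfrac12\,\nu\big(f(\cdot,-b)\big).
\]
The equality uses both conclusions of Lemma~\ref{lem:inv}. Lemma~\ref{lem:state} gives the form of $\nu$.
\end{proof}

\subsection{Relative entropy applied to the dynamics}

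We now prove Theorem~\ref{th:ent} by the method of Refs.~\cite{Yau,OVY,BEO}, with Theorem~\ref{th:loc} in place of the noise. From here on, constants $C,C_0,C_1$ depend only on $V$ and the Euler solution. Put $\kappa=1/(2\max T)$. Then $G_\lambda(e^{\kappa e_0})$ is bounded along the solution.

Suppose $H(\mu|\psi_0)<\infty$ and set $z_n(\tau)=H(\mu_{n\tau}|\psi_\tau)/n$. Equation~\eqref{eq:ent} and the bound $|\log(d\psi_0/d\gamma^{\otimes n})|\le C(n+E_n)$ give
\begin{equation}\label{eq:apriori}
\E E_n+H(\mu|\gamma^{\otimes n})\le Cn\,(1+z_n(0)).
\end{equation}
By Liouville's theorem the differential entropy of $\mu_t$ is constant. So $z_n$ changes only through the expectation of the logarithm of the density of $\psi_\tau$. With $\lambda^i=\lambda(\tau,i/n)$, Eq.~\eqref{eq:current} and summation by parts show that $z_n$ is absolutely continuous and
\begin{equation}\label{eq:deriv}
z_n'(\tau)=\frac1n\sum_i\E\Big[n(\lambda^{i+1}-\lambda^i)\cdot j_i-\partial_\tau\lambda^i\cdot\big(\xi_i-\nabla\Theta(\lambda^i)\big)\Big],
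\end{equation}
where $j_i,\xi_i$ are taken at time $n\tau$. In particular $|z_n'|\le C_0(1+z_n(0))$.

We will prove the following claim. If $z_n(0)\le1$ and $z_n\to z$ uniformly along some sequence of sizes $n\to\infty$ and initial laws, then
\begin{equation}\label{eq:gronwall}
z(\tau)\le z(0)+C_1\int_0^\tau z(\tau')\,d\tau' .
\end{equation}
This implies the theorem with $C_*=\max(e^{C_1\tau_*},1+2C_0\tau_*)$. Indeed, for $z_n(0)\ge1$ the derivative bound gives Eq.~\eqref{eq:stab} directly. If the supremum of $z_n(\tau)-C_*z_n(0)$ over all $\tau$ and all laws with $z_n(0)\le1$ had a positive upper limit, the Arzel\`a--Ascoli theorem would yield a limit $z$ with $\max z>C_*z(0)$. This contradicts Eq.~\eqref{eq:gronwall} and Gronwall's inequality.

\emph{Step 1: reduction to local states.}
Fix $\tau>0$ and divide $[0,\tau]\times[0,1]$ into finitely many rectangles $Q$ of diameter at most $\zeta$. Choose a point in each $Q$, and let $\lambda_Q$, $\partial_y\lambda_Q$, $\partial_\tau\lambda_Q$ be the values there. Define
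\[
\Omega_Q(x,B)=\partial_y\lambda_Q\cdot\big(j_0-\nabla\Sigma(\lambda_Q)\big)-\partial_\tau\lambda_Q\cdot\big(\xi_0-\nabla\Theta(\lambda_Q)\big).
\]
Let $\langle\cdot\rangle_{n,Q}$ be the expectation over $(\sigma^ix(t),B(t))$ in Theorem~\ref{th:loc}, with $t_n=n$. We have $\int_0^1\partial_y\lambda\cdot\nabla\Sigma(\lambda)\,dy=0$, and $\lambda$ and its derivatives are uniformly continuous. Equations~\eqref{eq:apriori} and \eqref{eq:deriv} therefore give
\[
z_n(\tau)-z_n(0)=\sum_Q|Q|\,\langle\Omega_Q\rangle_{n,Q}+o_n(1)+o_\zeta(1).
\]
Here $o_n(1)$ vanishes as $n\to\infty$ at fixed $\zeta$, and $o_\zeta(1)$ vanishes as $\zeta\to0$ uniformly in $n$. By Eq.~\eqref{eq:apriori}, Theorem~\ref{th:loc} applies. Pass to a subsequence with a limit $\nu_Q$ for each $Q$.

We have $|\Omega_Q|\le C(1+e_0+e_1)$. Truncating $\Omega_Q$ at $\pm C(1+2R)$ makes it bounded and continuous, and changes it by at most $C(e_0-R)_++C(e_1-R)_+$. Equation~\eqref{eq:ent}, applied with $\psi_{\tau'}$, gives at time $n\tau'$
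\[
\frac\kappa n\sum_i\E(e_i-R)_+\le z_n(\tau')+\sup_\lambda\log G_\lambda\big(e^{\kappa(e_0-R)_+}\big).
\]
The supremum runs over the values of the solution and tends to zero as $R\to\infty$. Let first $n\to\infty$ and then $R\to\infty$. In the limit $B$ is centered and independent of the configuration, so its contribution to the current drops out. We obtain
\begin{equation}\label{eq:step1}
z(\tau)\le z(0)+\sum_Q|Q|\,\nu_Q\big(\Omega_Q(\cdot,0)\big)+C\int_0^\tau z\,d\tau'+o_\zeta(1).
\end{equation}

\emph{Step 2: cancellation of the linear term.}
Under a component $\nu^{\lambda'}$ of $\nu_Q$, Theorem~\ref{th:loc} shows that $\xi_0$ has mean $\nabla\Theta(\lambda')$ and that $j_0$ at $B=0$ has mean $\nabla\Sigma(\lambda')$. The mean of $\Omega_Q(\cdot,0)$ is thus
\[
F(\lambda')=\partial_y\lambda_Q\cdot\big(\nabla\Sigma(\lambda')-\nabla\Sigma(\lambda_Q)\big)
-\partial_\tau\lambda_Q\cdot\big(\nabla\Theta(\lambda')-\nabla\Theta(\lambda_Q)\big).
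\]
Clearly $F(\lambda_Q)=0$, and the Euler equations say that $\nabla F(\lambda_Q)=0$.

Put $\mathcal H(\lambda')=H(G_{\lambda'}|G_{\lambda_Q})$. Along a ray $\lambda'=\lambda_Q+su$, $s>0$, its derivative is $s\,u^\top\nabla^2\Theta(\lambda')u>0$. Hence $|F|\le C\mathcal H$ in a small ball around $\lambda_Q$, and $\mathcal H\ge1/C$ outside it. By compactness the radius and the constants are uniform in $Q$. Outside the ball, Eq.~\eqref{eq:ent} gives $|F|\le C(1+G_{\lambda'}(e_0))\le C(1+\mathcal H)$. So $|F|\le C\mathcal H$ everywhere.

The one-site marginal $\rho$ of $\nu^{\lambda'}$ has the same mean of $\xi$ as $G_{\lambda'}$. Therefore
\[
h(\nu^{\lambda'}|G_{\lambda_Q})\ge H(\rho|G_{\lambda_Q})=H(\rho|G_{\lambda'})+\mathcal H(\lambda')\ge\mathcal H(\lambda').
\]
Integrating over $\lambda'$ and using Eq.~\eqref{eq:affine}, we find
\begin{equation}\label{eq:step2}
\nu_Q\big(\Omega_Q(\cdot,0)\big)\le C\,h(\nu_Q|G_{\lambda_Q}).
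\end{equation}

\emph{Step 3: closing the estimate.}
Fix $\ell$ and apply Eq.~\eqref{eq:shearer} to $\mu_{n\tau'}$ and $\psi_{\tau'}$. In the term with $(\tau',i/n)\in Q$, replace the reference law by $G_{\lambda_Q}^{\otimes\ell}$. By Eq.~\eqref{eq:apriori}, this changes the sum by at most $Cn\ell(\zeta+\ell/n)$. Divide by $n\ell$, integrate over $\tau'$, and use convexity and lower semicontinuity. Letting $n\to\infty$ and then $\ell\to\infty$ gives
\begin{equation}\label{eq:step3}
\sum_Q|Q|\,h(\nu_Q|G_{\lambda_Q})\le\int_0^\tau z\,d\tau'+C\zeta .
\end{equation}
Combining Eqs.~\eqref{eq:step1}--\eqref{eq:step3} and letting $\zeta\to0$ proves Eq.~\eqref{eq:gronwall}, and with it Theorem~\ref{th:ent}.\qed

\subsection{Concentration of measure}

\begin{proof}[Proof of Theorem~\ref{th:typ}]
Let $\mathcal E$ be a Borel set of states. Because the dynamics is deterministic, $\{x(n\tau)\in\mathcal E\}$ is a set of initial states. If it has positive probability, apply Theorem~\ref{th:ent} to $\psi_0$ conditioned on it. The evolved law is concentrated on $\mathcal E$, so
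\begin{equation}\label{eq:event}
\mathrm{Prob}\big(x(n\tau)\in\mathcal E\big)\le\big(e^{n\delta_n}\,\psi_\tau(\mathcal E)\big)^{1/C_*}.
\end{equation}

Under $\psi_\tau$, every macroscopic observable has variance at most $C/n$ and satisfies
\[
\psi_\tau\big(|g-\psi_\tau(g)|\ge\epsilon/2\big)\le2e^{-c_0\epsilon^2n},\qquad0<\epsilon\le1,
\]
where $c_0>0$ depends only on $V$ and the solution. For Lipschitz $g$, this is Gaussian concentration for densities $e^{-U}$ with $\nabla^2U$ uniformly positive~\cite{Ledoux}. For energy profiles it is Bernstein's inequality for independent variables with bounded exponential moments. By Eq.~\eqref{eq:event}, a deviation of at least $\epsilon/2$ at some $\tau\in n^{-3}\Z\cap[0,\tau_*]$ has probability at most
\[
(1+n^3\tau_*)\,\big(2e^{n\delta_n-c_0\epsilon^2n}\big)^{1/C_*}.
\]

It remains to interpolate between these times. We have $\mathrm{Prob}(E_n>n^2)\le e^{Cn-\kappa n^2}$. If $E_n\le n^2$, the equations of motion give $|\frac d{dt}g(x(t))|\le Cn$ for both kinds of observable. Then $g(x(n\tau))$ changes by at most $C/n$ between grid points. Moreover, by the Cauchy--Schwarz inequality,
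\[
|\partial_\tau\psi_\tau(g)|=\Big|\mathrm{Cov}_{\psi_\tau}\Big(g,\sum_i\partial_\tau\lambda^i\cdot\xi_i\Big)\Big|\le C .
\]
Equation~\eqref{eq:typ} follows for large $n$, with $c=c_0/(2C_*)$.
\end{proof}

Since $c$ and $C_*$ do not depend on $b$, the drive may disappear in the thermodynamic limit, provided it does so slowly enough. Choose $n_1<n_2<\dots$ such that the sequence $\delta_n$ belonging to $b=1/k$ is at most $1/k$ for $n\ge n_k$. Set $b_n=1/k$ for $n_k\le n<n_{k+1}$. Then $b_n\to0$, and Theorems~\ref{th:typ} and \ref{th:ent} hold with amplitude $b_n$.

\section{Examples}\label{sec:examples}

\subsection{Rotors coupled by torsion springs}

Let $r_i\in\R$ be the relative angle of two neighboring rotors, and take
\[
V(r)=\tfrac12r^2+J(1-\cos r),\qquad0<|J|<1 .
\]
This is a nearest-neighbor rotor interaction together with a torsion spring, and it satisfies (V). Identify $\A$ with the four digits in base $4$ and write the positive integers one after another:
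\[
\omega=1\;2\;3\;10\;11\;12\;13\;20\;21\;\dots
\]
This sequence is normal~\cite{Cha}, so (B) holds and the dynamics is completely explicit. Equation~\eqref{eq:euler} is symmetric hyperbolic, so every smooth initial profile gives a solution satisfying (E) for some $\tau_*>0$~\cite{Maj}.

The analog of the potential energy density studied in Ref.~\cite{NR} is the macroscopic observable $g=-n^{-1}\sum_i\cos r_i$. By Theorem~\ref{th:typ}, its typical value at time $n\tau$ converges to
\[
-\int_0^1\frac{\int\cos r\;e^{(Pr-V(r))/T}\,dr}{\int e^{(Pr-V(r))/T}\,dr}\,dy,
\qquad P=P(\tau,y),\quad T=T(\tau,y).
\]

An explicit solution of Eq.~\eqref{eq:euler} is given by $v=0$, constant $P$ and any positive $C^1$ temperature profile $T(y)$. It is stationary, so $\tau_*$ is arbitrary. The energy profile then typically stays frozen up to any fixed multiple of the time $n$. In this sense the chain has no ballistic heat transport.

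Typicality can also be expressed by counting states. Divide the ring into arcs of between $\sqrt n$ and $2\sqrt n$ sites. Let $\mathcal M_n$ be the macrostate in which the average of $\xi_i$ over each arc is within $n^{-1/8}$ of its mean under $\psi_0$. Bernstein's inequality gives $\psi_0(\mathcal M_n)\to1$. On $\mathcal M_n$, the logarithm of the density of $\psi_0$ varies by $O(n^{7/8})$. The uniform law on $\mathcal M_n$ is therefore at most $e^{o(n)}\psi_0$. For large $n$, the states which deviate by $\epsilon$ from the Euler history of a given macroscopic observable fill at most a fraction $e^{-c\epsilon^2n/2}$ of the volume of $\mathcal M_n$.

\subsection{The harmonic chain}

For $V(r)=r^2/2$ the last requirement of (V) fails. Let $\mathcal K$ be any positive definite circulant matrix. It commutes with $D$ and $M$, so
\[
\frac12\frac d{dt}\big(r^\top\mathcal K^{-1}r+p^\top\mathcal K^{-1}p\big)
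=r^\top\mathcal K^{-1}Dp-p^\top\mathcal K^{-1}D^\top r+B\,p^\top\mathcal K^{-1}Mp=0
\]
for every drive. The law under which $r$ and $p$ are independent centered Gaussian vectors with covariance $\mathcal K$ is thus stationary. Take $\mathcal K=1+\frac14(\sigma+\sigma^{-1})$. Its entropy relative to $\gamma^{\otimes n}$ is $O(n)$, but $\E p_0p_1=1/4$ and $\E p_0p_2=0$ for large $n$. These two moments would be equal under any mixture of laws obeying Eq.~\eqref{eq:moments}. So the conclusion of Theorem~\ref{th:loc} fails for the harmonic chain. In the proof, this corresponds to $N=0$ in Eq.~\eqref{eq:N}.

\section{Summary and Conclusions}\label{sec:conclusions}

Under conditions (V), (B) and (E), we have proved dynamical typicality for a deterministic anharmonic chain up to times proportional to its size, starting from local equilibrium. We have also identified the typical history as the solution of the Euler equations. The constant in the concentration bound is controlled by that solution, and not by the divergence of microscopic trajectories. The usual noise at every site is replaced by one prescribed scalar function of arbitrarily small amplitude.

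Several restrictions remain. For constant $B$, Eq.~\eqref{eq:motion} is Hamiltonian with a Poisson bracket that depends on $B$, but the switched dynamics is not an autonomous Hamiltonian flow. We prove nothing for $b=0$. The argument uses compactness and gives no explicit $n_0$ or rate for $\delta_n$. After shocks have formed, Theorem~\ref{th:loc} still applies, but it does not select a macroscopic history.

Lemma~\ref{lem:inv} uses that the region which influences a given site during $k$ steps contains $O(k)$ sites, up to negligible errors. Our proof therefore does not cover higher dimensions, unbounded stiffness, or the power-law interactions of Ref.~\cite{NR}. Whether a spatially uniform drive suffices in those cases is left open.

\end{document}
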